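# Sharp convergence rates for robustified treatment rules with an arbitrary first-stage learner

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax linear decision (MiLD) of Zhao, Zeng, Tangen and LeBlanc (2019) is a treatment rule protected against differences between a trial and a target population. Its estimation depends on a first-stage fit of the treatment contrast. We determine the best rate that can be guaranteed for an arbitrary first-stage learner. Suppose that, on $N$ patients, the learner has bias $a$, integrated variance $k/N$, and a directional variance that is $R$ times smaller. Under a margin condition with exponent $\gamma$, we estimate the MiLD coefficients from $n$ patients with error of order
$$a^{q}+\Big\{\frac{k}{n\log(eR)}\Big\}^{q/2}+n^{-1/2}.$$
Here $q=2(1+\gamma)/(2+\gamma)$ for the value criterion and $q=2\gamma/(2+\gamma)$ for the allocation criterion. This improves on the original convergence theorem and, as $R$ grows, on the rate given by debiased estimation. A lower bound matches all three terms, including the factor $\log(eR)$.

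**Keywords and phrases:** Minimax linear decision, individualized treatment rules, margin condition, nonsmooth functional, minimax lower bound.

## Contents

1. Introduction
2. Methodology
3. Theoretical results
4. Examples
5. Discussion

Appendix A. References.

## 1. Introduction

A treatment rule learned from a clinical trial is usually applied to patients who differ from the trial participants. Zhao et al. (2019) addressed this problem with the minimax linear decision (MiLD), which builds on the minimax probability machine of Lanckriet et al. (2002). A nonparametric learner first estimates the treatment contrast $f^*$. The covariate moments of the two groups defined by the sign of the fit then determine a robust linear rule.

Their main theorem concerns the slope $\beta_1^*$ of this rule. Suppose that the fit converges to a limit $f^m$ at rate $\varepsilon_n$, that replacing one observation changes it uniformly by $O(1/n)$, and that a margin condition holds with exponent $\gamma$. The theorem states that
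$$|\hat\beta_1-\beta_1^*|=O_p\big(\|f^*-f^m\|_2^{q_0}+\varepsilon_n^{q_0}+n^{-1/2}\big),\qquad q_0=\min\Big(1,\frac{2\gamma}{2+\gamma}\Big).\tag{1}$$

A stronger benchmark comes from work on the optimal value. By the comparison inequalities of Audibert and Tsybakov (2007) and Qian and Murphy (2011), a debiased estimator of that value has a remainder of order $\|\hat f-f^*\|_2^{2(1+\gamma)/(2+\gamma)}$ (Luedtke and van der Laan, 2016). The smoothing method of Whitehouse et al. (2026) requires the same first-stage accuracy for root-$n$ inference. Debiasing carries over routinely to MiLD and gives the rate $\|\hat f-f^*\|_2^q+n^{-1/2}$, with $q$ as in the abstract. We know of no better guarantee for a general learner, and we do not claim the exponent $q$ as new.

In specific models, nonsmooth functionals can be estimated as if the sample size were $n\log n$. This has been shown by polynomial approximation for Gaussian and multinomial observations (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018; Han et al., 2020). Those constructions use the known form of the noise, which is unavailable for the output of a general learner. Optimal use of general learners has been studied for smooth functionals by Balakrishnan et al. (2023) and Gu et al. (2026). The latter authors separate approximation error from stochastic error, as we do.

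In this paper we obtain the logarithmic gain for general learners and identify the quantity that governs it. This is the ratio $R$ of the learner's integrated variance to a directional variance. The benchmark rate $a^q+(k/n)^{q/2}+n^{-1/2}$ is replaced by
$$a^{q}+\Big\{\frac{k}{n\log(eR)}\Big\}^{q/2}+n^{-1/2},\tag{2}$$
and we show that (2) is optimal. The upper bound needs no smoothness of $f^*$ and no density for the covariates. It needs no linearity or approximate normality of the learner. Its main tool is an operator that Kothari and O'Donnell (2023) introduced for quantum mean estimation, which we turn into an ordinary statistic.

Section 2 constructs the estimator. Section 3 states the upper and lower bounds, and Section 4 applies them to forests and least squares. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Background and the robust linear rule

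We observe $n$ independent copies of $(X,A,T)$, with covariates $X\in\mathbb R^m$, treatment $A\in\{-1,1\}$ and outcome $T$. The randomization probabilities $P(A\mid X)$ are known. Put
$$Y=\frac{AT}{P(A\mid X)},\qquad f^*(x)=E(Y\mid X=x)=E(T\mid X=x,A=1)-E(T\mid X=x,A=-1).$$
The optimal rule is $d^*=\operatorname{sign}f^*$, where $\operatorname{sign}0=1$. Integrals $\int\cdot\,dP$ and the norm $\|\cdot\|_2$ refer to the trial distribution of $X$. We write $|\cdot|$ for Euclidean and Frobenius norms.

Zhao et al. (2019) weight patients by $W=|f^*|^w$. The choice $w=1$ gives the value criterion (MiLD-V), and $w=0$ gives the allocation criterion (MiLD-P). A zeroth power always equals one. With $g(x)=(1,x,xx^\top)$, define $\Gamma=(\Gamma_1,\Gamma_{-1})$ by
$$\Gamma_j=E\big[W(X)I\{d^*(X)=j\}g(X)\big]=E\Big[(jY)^w\,\frac{1+jd^*(X)}2\,g(X)\Big].\tag{3}$$
Write $\Gamma_j=\pi_j(1,\mu_j,\Sigma_j+\mu_j\mu_j^\top)$, so that $\mu_j$ and $\Sigma_j$ are the weighted mean and covariance in group $j$. Given robustness radii $\rho_j\ge0$, put
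$$V_j=\Sigma_j+\rho_jI,\qquad \delta=\mu_1-\mu_{-1},\qquad \Omega(b)=\sum_{j=\pm1}(b^\top V_jb)^{1/2}.$$
The MiLD rule is $\operatorname{sign}(x^\top\beta_1^*+\beta_0^*)$, where
$$\beta_1^*=\operatorname*{argmin}_{b:\ \delta^\top b=1}\Omega(b),\qquad \beta_0^*=-\mu_1^\top\beta_1^*+\frac{(\beta_1^{*\top}V_1\beta_1^*)^{1/2}}{\Omega(\beta_1^*)}.\tag{4}$$
We denote this map by $\beta^*=(\beta_1^*,\beta_0^*)=\beta(\Gamma)$. We set it to zero unless $\pi_j>0$, $V_j\succ0$ and $\delta\ne0$.

### 2.2. Three measures of first-stage error

A learner is a measurable procedure that maps $N$ observations to a function $\hat f$ with $E\|\hat f\|_2^2<\infty$. Let $\bar f(x)=E\hat f(x)$ and $\sigma^2(x)=\operatorname{Var}\hat f(x)$. Define
$$a_N=\|\bar f-f^*\|_2,\qquad r_N^2=\int\sigma^2dP,\qquad v_N^2=\sup_{c\in\mathbb R,\ \|\ell\|_2\le1}\operatorname{Var}\int\ell\,|\hat f-c|\,dP.\tag{5}$$
We call $v_N^2$ the directional variance. The Minkowski and Cauchy–Schwarz inequalities give $v_N\le r_N$ for every learner. The ratio $r_N^2/v_N^2$ is analogous to the effective rank used by Koltchinskii and Zhilova (2021) in Gaussian models.

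To bound $v_N$ we use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a square-integrable function $\Phi$ of independent variables,
$$\operatorname{Var}\Phi\le\sum_iE\operatorname{Var}_i\Phi=\sum_iE(\Phi-\Phi_i')_+^2\le\sum_iE(\Phi-\Phi_{-i})^2 .$$
Here $\operatorname{Var}_i$ is the variance in the $i$th variable alone, $\Phi'_i$ uses an independent copy of that variable, and $\Phi_{-i}$ is any function of the other variables. Hence, for any fits $\hat f_{-i}$ that do not use observation $i$,
$$v_N^2\le\sup_{\|\ell\|_2\le1}\sum_{i=1}^NE\Big(\int|\ell|\,|\hat f-\hat f_{-i}|\,dP\Big)^2.\tag{6}$$
Thus $v_N$ can be small even when one observation has a large effect near its own covariate value.

### 2.3. Combining independent fits

Suppose that we have $B$ independent fits at a point, with mean $\mu$ and variance $\sigma^2$. Averaging them reveals the sign of $\mu$ when $|\mu|\gg\sigma/\sqrt B$. We construct a statistic whose *expectation* reveals it at the finer scale $\sigma/B$.

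Fix integers $s\ge3$ and $L\ge1$ and a number $h>0$, and put $B=2sL+1$. Let
$$D(\theta)=\frac{\sin L\theta}{2L\tan(\theta/2)}=\frac1L\Big(\frac12+\sum_{l=1}^{L-1}\cos l\theta+\frac12\cos L\theta\Big),$$
and define coefficients $\tau_l$ by
$$\psi(\theta)=\frac{D(\theta)^{2s}\sin\theta}{\int_0^\pi D(u)^{2s}du}=\sum_{l=1}^B\tau_l\sin l\theta.$$
Let $\mathrm i$ be the imaginary unit and $\zeta(y)=(1+\mathrm iy)/(1-\mathrm iy)=e^{2\mathrm i\arctan y}$. For $y\in\mathbb R^B$ and $l\le B$, put
$$H_l(y)=\sum_{b=1}^l2^{b-1}(-1)^{l-b}\sum_{\substack{l_1+\dots+l_b=l\\ l_1,\dots,l_b\ge1}}\zeta(y_1)^{l_1}\cdots\zeta(y_b)^{l_b}.\tag{7}$$
The statistic is
$$\mathcal K(z)=\int_h^\infty\sum_{l=1}^B\tau_l\operatorname{Im}H_l\Big(\frac z{L\lambda}\Big)\frac{d\lambda}\lambda,\qquad z\in\mathbb R^B.\tag{8}$$

**Lemma 1** *The following hold with a constant $C$ that depends only on $s$.*

*(i) If $Z_1,\dots,Z_B$ are i.i.d. with mean $\mu$ and finite variance $\sigma^2$, then*
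$$|E\mathcal K(Z)-\operatorname{sign}\mu|\le C\Big(1+\frac{|\mu|}h\Big)^{1-2s}+C\min\Big\{\frac{\sigma^2}{L^2h(h+|\mu|)},\ \frac\sigma{Lh}\Big\}.$$

*(ii) $|\mathcal K|\le C4^B$, and for each $b\le B$,*
$$\mathcal K(z)=\mathcal K(z)|_{z_b=0}+\int_{\mathbb R}(|z_b-c|-|c|)\,\kappa_b(c,z_{-b})\,dc.$$
*Here $|\kappa_b(c,z_{-b})|\le C4^B\omega(c)$ for a fixed function $\omega$ with $\int\omega=\pi/(Lh)$.*

The values of $\mathcal K$ can be large. Part (ii) will show that its fluctuations average out over covariate values when $v_N$ is small relative to $r_N$.

### 2.4. Estimating the robust rule from trial data

Take $n$ even, discarding one observation if necessary, and split the sample into halves.

*Step 1.* From one half, form $B+1$ disjoint blocks of size $N=\lfloor n/(2B+2)\rfloor$. Run the learner on each block to obtain $\hat f_0,\dots,\hat f_B$, and set
$$\hat S(x)=\begin{cases}\operatorname{sign}\hat f_0(x),&|\hat f_0(x)|>L^2h,\\ \mathcal K\{\hat f_1(x),\dots,\hat f_B(x)\},&|\hat f_0(x)|\le L^2h.\end{cases}$$
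Put $\hat S_i=\hat S(X_i)$ for each patient $i$ in the other half. Then exchange the halves.

*Step 2.* Estimate (3) by
$$\hat\Gamma_j=\frac1n\sum_{i=1}^n(jY_i)^w\,\frac{1+j\hat S_i}2\,g(X_i).$$

*Step 3.* Return $\hat\beta=\beta(\hat\Gamma)$.

### 2.5. Choices of $(s,L,h)$

Let $\gamma$ be the margin exponent in Assumption 3 below. Let $r\ge r_N$ and $v\ge\max(v_N,n^{-1/2})$ be available bounds. We choose the parameters so that
$$s=3+\lceil\gamma/2\rceil,\qquad 1\le L\le1+\frac1{4s}\log\frac rv,\qquad h=(r/L)^{2/(2+\gamma)}.\tag{9}$$
The choice $L=1$ is available for every learner, with $v=r\ge\max(r_N,n^{-1/2})$. The bias $a_N$ need not be known.

## 3. Theoretical results

We make the following assumptions, with constants $M\ge1$, $K_1\ge1$ and $\gamma\ge0$.

**Assumption 1** $|X|\le M$ and $E(Y^2\mid X)\le M^2$.

**Assumption 2** $\pi_j\ge1/M$, $V_j\succeq I/M$ and $\rho_j\le M$ for $j=\pm1$, and $|\delta|\ge1/M$.

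**Assumption 3** $P\{|f^*(X)|\le t\}\le K_1t^\gamma$ for all $t>0$.

The moment bound in Assumption 1 holds when $E(T^2\mid X,A)$ is bounded and the randomization probabilities are bounded away from zero. Assumption 2 is a quantitative form of the nondegeneracy required by Zhao et al. (2019). Assumption 3 is the margin condition under the trial distribution, which is how their proof uses it. It is vacuous when $\gamma=0$. Throughout,
$$q=\frac{2(w+\gamma)}{2+\gamma}.$$

**Theorem 1** *Under Assumptions 1–3, for every learner and every choice satisfying (9),*
$$E\min(1,|\hat\beta-\beta^*|)\le C\Big\{\Big(a_N+\frac rL\Big)^q+n^{-1/2}\Big\},$$
*where $C$ depends only on $M$, $K_1$ and $\gamma$. If the trial distribution is fixed and $(a_N+r/L)^q=o(n^{-1/2})$, then $\sqrt n(\hat\beta-\beta^*)$ has the same centered normal limit as the oracle estimator that uses $d^*(X_i)$ in place of $\hat S_i$.*

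To compare with (1), take $w=1$. The stability assumption of Zhao et al. (2019) forces $r_N=O(N^{-1/2})$, by the Efron–Stein inequality. Their convergence assumption then gives $a_N\le\|f^*-f^m\|_2+O(\varepsilon_N+N^{-1/2})$. With $L=1$, and hence $N\asymp n$, Theorem 1 gives the rate
$$\|f^*-f^m\|_2^q+\varepsilon_N^q+n^{-1/2},$$
where $q>1\ge q_0$ for every $\gamma>0$. With no margin condition, it still gives the exponent one. It also covers learners whose variance is of larger order than $1/N$, which that stability assumption excludes. The constant does not depend on $m$.

The gain over debiasing comes from letting $L$ grow. If $r^2=k/N$, the use of smaller blocks multiplies $r^2$ by a factor of order $L$, while the theorem divides it by $L^2$. The next theorem shows that the resulting factor $L\asymp\log(eR)$ is the largest possible.

For a learner $\mathcal L$, let $\mathcal P(\mathcal L;a,k,R)$ be the set of trial distributions with equal randomization that satisfy Assumptions 1–3 and
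$$a_N\le a,\qquad r_N^2\le\frac kN,\qquad v_N^2\le\frac k{RN}\qquad\text{whenever }\ \frac n{\log^2n}\le N\le n .$$

**Theorem 2** *Let $m=2$, $M\ge5$, $\rho_1=\rho_{-1}=\rho\le M$ and $K_1\ge2^\gamma$. Let $0\le a\le1$, and let $R$ be an integer with $1\le R\le k\le n/\log^{1+\gamma}(eR)$. For all $n\ge n_0(\gamma)$,*
$$\sup_{\mathcal L}\ \inf_{\tilde\beta_1}\ \sup_{P\in\mathcal P(\mathcal L;a,k,R)}E\min(1,|\tilde\beta_1-\beta_1^*|)\ \asymp\ a^q+\Big\{\frac k{n\log(eR)}\Big\}^{q/2}+n^{-1/2}.$$
*The infimum is over all estimators based on $n$ observations, and the constants depend only on $M,K_1,\gamma,\rho$. The estimator of Section 2.4 attains the upper bound, which holds for every $m$ and for unequal radii as well.*

Bias and variance therefore have different costs. In the worst case the term $a^q$ cannot be reduced, whereas the variance can be divided by $\log(eR)$. For bounded $R$ the debiased rate is optimal, so some control of the learner beyond bias and variance is necessary for a gain. The proof shows that the lower bound also holds for the direction $\beta_1^*/|\beta_1^*|$.

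## 4. Examples

For two standard families of learners, $R$ can be taken to be a power of $k$. Neither learner uses knowledge of the covariate distribution.

**Proposition 1** *Suppose that $|Y|\le M$.*

*(i) Let $\hat f$ be an average of regression trees for $Y$. Suppose that each tree has a fixed partition with at most $k$ leaves and predicts zero in empty leaves. Then $r_N^2\le2M^2k/N$ and $v_N^2\le8M^2/N$.*

*(ii) Let $\hat f$ be the least squares fit of $Y$ on a $k$-dimensional space of functions, truncated at $\pm2M\sqrt n$. Suppose that an $L_2(P)$-orthonormal basis $\phi$ of the space satisfies $|\phi(x)|^2\le n^{1-\eta}$ for some $\eta\in(0,1]$. Suppose also that the projection $f^\circ$ of $f^*$ on the space satisfies $|f^\circ|\le M$. Then, for large $n$ and $n/\log^2n\le N\le n$,*
$$a_N\le\|f^\circ-f^*\|_2+Cn^{-\eta/4}\sqrt{k/N},\qquad r_N\le C\sqrt{k/N},\qquad v_N\le Ck^{-\eta/4}\sqrt{k/N},$$
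*where $C$ depends only on $M$ and $\eta$.*

Part (i) applies conditionally to partitions grown on separate data. In case (ii), Theorem 1 with $L=1+\lfloor\eta\log k/(16s)\rfloor$ gives the rate
$$\|f^\circ-f^*\|_2^q+\Big\{\frac k{n\log(ek)}\Big\}^{q/2}+n^{-1/2}.$$
If $q>1$ and the approximation term is negligible, the oracle limit holds for $k=o(n^{1-1/q}\log n)$. The debiased bound requires $k=o(n^{1-1/q})$.

As an illustration, let $w=1$ and $\|f^\circ-f^*\|_2=O(k^{-2/m})$. This corresponds to the first-stage rate $n^{-2/(m+4)}$, for which Zhao et al. (2019) report the rate $n^{-4\gamma/\{(m+4)(2+\gamma)\}}$. Taking $k\asymp(n\log n)^{m/(m+4)}$, we obtain
$$(n\log n)^{-4(1+\gamma)/\{(m+4)(2+\gamma)\}}+n^{-1/2}.$$

## 5. Discussion

The bias, integrated variance and directional variance of the first stage determine the worst-case rate for MiLD. For the value criterion, the improvement over (1) is polynomial. For both criteria, the improvement over debiasing is logarithmic, and Theorem 2 shows that these three quantities support nothing more.

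The lower bound is a worst case over learners, and its proof constructs a learner for the purpose. A particular smoothness class or design can permit a faster rate. The estimator needs a valid margin exponent and bounds on $r_N$ and $v_N$, and we have not studied adaptation to them. The constants in (9) are conservative, and we make no claim of an advantage at the sample sizes of current trials. Censored outcomes and unknown treatment probabilities would introduce further nuisance functions and are not covered.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants with the dependence allowed in the statement being proved.

**Dependence of the rule on the moments.**

**Lemma 2** *Under Assumptions 1 and 2, the map $\beta(\cdot)$ is smooth and $C$-Lipschitz on the ball of radius $c$ about $\Gamma$, where $c$ and $C$ depend only on $M$.*

*Proof.* On such a ball, $(\mu_j,V_j)$ is a smooth Lipschitz function of the moments, $cI\preceq V_j\preceq CI$, and $c\le|\delta|\le C$. Consider the continuously differentiable function $F(b)=\Omega(b)^2/2-\delta^\top b$. At $b\ne0$, its second derivative in direction $u$ is
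$$Q=(u^\top\nabla\Omega)^2+\Omega\,u^\top(\nabla^2\Omega)u .$$
Write $u=\alpha b+u'$ with $b^\top V_1u'=0$. Both summands of $\Omega$ are convex, and the summand with $j=1$ has second derivative $u'^\top V_1u'/(b^\top V_1b)^{1/2}$. Hence $Q\ge u'^\top V_1u'\ge c|u'|^2$. Also $u^\top\nabla\Omega=\alpha\Omega(b)+u'^\top\nabla\Omega$ and $|\nabla\Omega|\le C$, so $|\alpha|\Omega(b)\le C\sqrt Q$. It follows that $|u|^2\le CQ$, and $F$ is uniformly strongly convex.

Its minimizer $b^*$ satisfies $\Omega(b^*)\nabla\Omega(b^*)=\delta$. Therefore $\delta^\top b^*=\Omega(b^*)^2$ and $c\le|b^*|\le C$. For $b$ in this range, $\nabla F(b)$ is Lipschitz in $(V_1,V_{-1},\delta)$. Strong convexity makes $b^*$ Lipschitz in these quantities, and the implicit function theorem makes it smooth. Finally, $b^*$ minimizes $\Omega$ on the hyperplane $\{b:\delta^\top b=\delta^\top b^*\}$. Thus $\beta_1=b^*/(\delta^\top b^*)$, and (4) gives the result. ∎

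**A spectral identity.** The operator below and the idea of computing its spectral moments are due to Kothari and O'Donnell (2023). Expanding its powers as polynomials in the sampling distribution is in the spirit of the polynomial method of Beals et al. (2001).

**Lemma 3** *Let $y_1,\dots,y_B$ be i.i.d. with mean $\mu\ne0$ and finite variance $\sigma^2$. There is a random angle $\Theta\in(0,2\pi)$ such that $Ee^{\mathrm il\Theta}=EH_l(y)$ for $1\le l\le B$, and*
$$E\cot(\Theta/2)=1/\mu,\qquad\operatorname{Var}\cot(\Theta/2)=\sigma^2/\mu^2 .$$

*Proof.* Work in the complex $L_2$ space of the law of $y_1$. Let $\Pi$ be the orthogonal projection on the constant function $\mathbf 1$, and define the unitary operator $\mathcal U\varphi=(2\Pi-I)(\zeta\varphi)$. For $u(y)=1-\mathrm iy$ we have $\zeta u=1+\mathrm iy$, so
$$(\mathcal U-I)u=2\mathrm i\mu\mathbf 1.\tag{10}$$
If $\mathcal U\varphi=\varphi$, then $\varphi$ is orthogonal to the range of $\mathcal U-I$, and hence to $\mathbf 1$. This gives $\zeta\varphi=(2\Pi-I)\varphi=-\varphi$. Since $\zeta\ne-1$ everywhere, $\varphi=0$.

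The spectral resolution of $\mathcal U$ is therefore carried by $\{e^{\mathrm i\theta}:0<\theta<2\pi\}$. Let $\Theta$ be distributed according to the spectral measure of $\mathbf 1$. Let $\Xi$ be the self-adjoint operator corresponding to the function $\cot(\theta/2)$. Since $\cot(\theta/2)(e^{\mathrm i\theta}-1)=\mathrm i(e^{\mathrm i\theta}+1)$, equation (10) shows that $\mathbf 1$ is in the domain of $\Xi$ and
$$\Xi\mathbf 1=\frac{(\mathcal U+I)u}{2\mu}=\frac{1-\mathrm i(y-\mu)}\mu .$$
Thus $\langle\Xi\mathbf 1,\mathbf 1\rangle=1/\mu$ and $\|(\Xi-1/\mu)\mathbf 1\|^2=\sigma^2/\mu^2$. These are the stated moments.

Finally, $Ee^{\mathrm il\Theta}=\langle\mathcal U^l\mathbf 1,\mathbf 1\rangle$. The outermost factor $2\Pi-I$ can be dropped, because it is self-adjoint and fixes $\mathbf 1$. Expand the other $l-1$ such factors. Choosing $2\Pi$ in $b-1$ of them gives a term $2^{b-1}(-1)^{l-b}\prod_{i\le b}E\zeta(y_1)^{l_i}$, with one term for each composition $l_1+\dots+l_b=l$. By independence and (7), the sum is $EH_l(y)$. ∎

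**Proof of Lemma 1.** We begin with (ii). Since $D$ is a convex combination of $\cos l\theta$ for $0\le l\le L$, we have $|D^{(i)}|\le L^i$, and $D\ge\cos1$ on $[0,1/L]$. Hence
$$\int_0^\pi D^{2s}\ge c/L.\tag{11}$$
Also $|D(\theta)\sin\theta|\le1/L$. It follows that $|\psi|\le C$ and $|\tau_l|\le C$.

The absolute values of the coefficients in (7) sum to $3^{l-1}$. Each monomial satisfies
$$\Big|\operatorname{Im}\prod_i\zeta(y_i)^{l_i}\Big|\le\sum_il_i\,\frac{2|y_i|}{1+y_i^2}.$$
At $y=z/(L\lambda)$, the integral of the right side against $d\lambda/\lambda$ is at most $\pi l$. Thus (8) converges absolutely, and the integral of the absolute value of its integrand is at most $C4^B$.

The first two derivatives of $\zeta(y)^l$ are bounded by $2l/(1+y^2)$ and $6l^2/(1+y^2)$. Differentiating under the integral gives $|\partial_b\mathcal K(z)|\le C4^B/|z_b|$ and
$$|\partial_b^2\mathcal K(z)|\le C4^B\omega(z_b),\qquad\omega(c)=\int_h^\infty\frac1{(L\lambda)^2+c^2}\,\frac{d\lambda}\lambda,\qquad\int\omega=\frac\pi{Lh}.$$
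Take $\kappa_b=\frac12\partial_b^2\mathcal K|_{z_b=c}$. Since $\partial_b\mathcal K\to0$ as $|z_b|\to\infty$, the two sides of the representation in (ii) have the same derivative in $z_b$. They agree at $z_b=0$, which proves (ii).

For (i), let $\theta(\xi)=2\operatorname{arccot}\xi\in(0,2\pi)$ and $\Psi(\xi)=\psi\{\theta(\xi)\}$. We first show that
$$|\Psi^{(i)}(\xi)|\le C(L+|\xi|)^{-i},\qquad i=0,1,2.\tag{12}$$
Put $\langle\xi\rangle=(1+\xi^2)^{1/2}$. For $i=1,2$, the $i$th derivative of $\theta(\xi)$ is at most $C\langle\xi\rangle^{-1-i}$ in absolute value. The same bound holds for $\sin\theta(\xi)=2\xi/(1+\xi^2)$, for $i=0,1,2$.

If $\langle\xi\rangle\ge L$, the chain rule bounds the $i$th derivative of $D\{\theta(\xi)\}$ by $C\langle\xi\rangle^{-i}$. By (11), $|\Psi^{(i)}|\le CL\langle\xi\rangle^{-1-i}\le C\langle\xi\rangle^{-i}$.

If $\langle\xi\rangle\le L$, put $\chi=L/\langle\xi\rangle^2\ge1/\langle\xi\rangle$. The $i$th derivative of $D\{\theta(\xi)\}=\xi\sin\{L\theta(\xi)\}/(2L)$ is bounded by $C(\langle\xi\rangle/L)\chi^i$. Since $s\ge3$,
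$$|\Psi^{(i)}|\le\frac{CL}{\langle\xi\rangle}\Big(\frac{\langle\xi\rangle}L\Big)^{2s}\chi^i=C\Big(\frac{\langle\xi\rangle}L\Big)^{2s-1-2i}L^{-i}\le CL^{-i}.$$
This proves (12). Consequently, for all $\xi$ and $\xi_0$,
$$|\Psi(\xi)-\Psi(\xi_0)-\Psi'(\xi_0)(\xi-\xi_0)|\le\frac{C(\xi-\xi_0)^2}{(L+|\xi_0|)^2}.\tag{13}$$
Indeed, Taylor's theorem gives (13) when $|\xi-\xi_0|\le(L+|\xi_0|)/2$. Otherwise (12) bounds the three terms separately.

Suppose that $\mu\ne0$. Apply Lemma 3 to $y=Z/(L\lambda)$, and take expectations in (13) with $\xi=\cot(\Theta/2)$ and $\xi_0=L\lambda/\mu$. The linear term has mean zero. Using also $|\psi|\le C$, we obtain
$$\Big|E\sum_l\tau_l\operatorname{Im}H_l\Big(\frac Z{L\lambda}\Big)-\psi\Big(2\arctan\frac\mu{L\lambda}\Big)\Big|\le C\min\Big\{1,\frac{\sigma^2}{L^2(\lambda+|\mu|)^2}\Big\}.\tag{14}$$
The case $\mu=0$ follows by adding to the $Z_b$ a constant that tends to zero.

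For $\lambda\ge h$, the right side of (14) is at most $C\sigma^2/\{L^2\lambda(h+|\mu|)\}$. It is also at most $C\sigma/(L\lambda)$. Integrating against $d\lambda/\lambda$ gives the second term in (i).

It remains to evaluate the main term. For $\mu>0$, substitute $\theta=2\arctan\{\mu/(L\lambda)\}$, so that $d\theta/\sin\theta=-d\lambda/\lambda$. Then
$$\int_h^\infty\psi\Big(2\arctan\frac\mu{L\lambda}\Big)\frac{d\lambda}\lambda=\frac{\int_0^{2\arctan\{\mu/(Lh)\}}D^{2s}}{\int_0^\pi D^{2s}} .$$
This number lies in $[0,1]$. By (11) and $|D(\theta)|\le1/\{2L\tan(\theta/2)\}$, its distance from one is at most
$$CL\int_{\mu/(Lh)}^\infty(2Ly)^{-2s}dy\le C(h/\mu)^{2s-1}.$$
The main term is odd in $\mu$ and vanishes at $\mu=0$. This gives the first term in (i). ∎

**Proof of Theorem 1.** Write $f=f^*$, $\epsilon=a_N+r/L$ and $t=\epsilon^{2/(2+\gamma)}$. We may assume $\epsilon\le1$. Then
$$h\le t\le1,\qquad r/L=h^{1+\gamma/2},\qquad\epsilon^q=t^{w+\gamma}.$$
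Let $\Gamma^o$ be the estimator in Step 2 with $d^*(X_i)$ in place of $\hat S_i$. We will prove
$$E|\hat\Gamma-\Gamma^o|\le Ct^{w+\gamma}.\tag{15}$$

Fix one assignment of the halves, and let $\mathbb P_n$ denote the average over the half on which $\hat S$ is evaluated. It suffices to bound $E|\mathbb P_nY^w(\hat S-d^*)g|$. Put $G=I(|\hat f_0|\le L^2h)$, $\hat K=\mathcal K(\hat f_1,\dots,\hat f_B)$ and $\bar K(x)=E\hat K(x)$. Then
$$\begin{aligned}\mathbb P_nY^w(\hat S-d^*)g={}&\int f^w(1-G)(\operatorname{sign}\hat f_0-d^*)g\,dP+\int f^wG(\bar K-d^*)g\,dP\\&+\int f^wG(\hat K-\bar K)g\,dP+(\mathbb P_n-P)Y^w(\hat S-d^*)g\\={}&(I)+(II)+(III)+(IV).\end{aligned}$$

We first record two consequences of Assumption 3. For $0\le p\le2$ and any random function $\Delta\ge0$, splitting at $|f|=t$ gives
$$E\int|f|^pI(|f|\le\Delta)\,dP\le K_1t^{p+\gamma}+t^{p-2}E\|\Delta\|_2^2 .$$
Let $\mathcal E=\{|f|\le2|\bar f-f|\}$ and $\mathcal N=\{|f|\le L^2h+|\hat f_0-f|\}$. On $\mathcal N$, either $|f|\le2L^2h$ or $|f|\le2|\hat f_0-f|$. Since $a_N^2\le t^{2+\gamma}$ and $E\|\hat f_0-f\|_2^2\le L^2t^{2+\gamma}$,
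$$\int_{\mathcal E}|f|^pdP\le Ct^{p+\gamma},\qquad E\int_{\mathcal N}|f|^pdP\le CL^{4+2\gamma}t^{p+\gamma}.\tag{16}$$
Outside $\mathcal E$, we have $\operatorname{sign}\bar f=d^*$ and $|f|\le2|\bar f|$. Also, (9) gives $v\le re^{-4s(L-1)}$, while $4^B=4\cdot16^{sL}$ and $16<e^4$. Therefore
$$B^{1/2}4^BL^{2+\gamma}v\le Cr/L.\tag{17}$$

For (I), the set $\mathcal E$ contributes at most $Ct^{w+\gamma}$ by (16). Outside $\mathcal E$, a nonzero integrand requires $|\hat f_0-\bar f|\ge|\bar f|+L^2h$. Chebyshev's inequality bounds the expected contribution by
$$C\int\frac{|\bar f|^w\sigma^2}{(|\bar f|+L^2h)^2}\,dP\le C(L^2h)^{w-2}r^2\le Ch^{w-2}(r/L)^2=Ch^{w+\gamma}.$$

For (II), apply Lemma 1(i) at each $x$. The complement of $\mathcal E$ contributes at most
$$Ch^w\int(1+|f|/h)^{2-2s}dP+Ch^{w-2}(r/L)^2\le Ch^{w+\gamma}.$$
The integral here is at most $Ch^\gamma$, by Assumption 3 and $2s-2>\gamma$. On $\mathcal E$ we use $|\bar K-d^*|\le C\{1+\sigma/(Lh)\}$. By the Cauchy–Schwarz inequality and (16), the contribution is at most
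$$Ct^{w+\gamma}+C\Big(\int_{\mathcal E}|f|^{2w}dP\Big)^{1/2}\frac r{Lh}\le Ct^{w+\gamma}+Ct^{w+\gamma/2}h^{\gamma/2}\le Ct^{w+\gamma}.$$

The term (III) has mean zero given $\hat f_0$. Fix a coordinate $g_\alpha$ of $g$ and an index $b\ge1$, and condition on all fits except $\hat f_b$. By Lemma 1(ii) and Fubini's theorem, coordinate $\alpha$ of (III) equals a constant plus
$$\int_{\mathbb R}\Big\{\int\ell_c\,(|\hat f_b-c|-|c|)\,dP\Big\}dc,\qquad|\ell_c|\le C4^B\omega(c)\,|g_\alpha f^wG| .$$
The functions $\ell_c$ are fixed under this conditioning. By (5) and Minkowski's inequality, the conditional standard deviation is at most $C4^Bv\|g_\alpha f^wG\|_2/(Lh)$. Apply the Efron–Stein inequality to the $B$ independent fits and sum over $\alpha$. Since $\{G=1\}\subset\mathcal N$, (16) and (17) give
$$E|(III)|^2\le\frac{CB\,16^Bv^2}{h^2}\,E\int_{\mathcal N}|f|^{2w}dP\le\frac{C(r/L)^2}{h^2}\,t^{2w+\gamma}\le Ct^{2(w+\gamma)}.$$

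For (IV), note that $\hat S=d^*$ outside $\mathcal N$, and that $|\hat S|\le C4^B$ everywhere. Condition on the fits and use $n^{-1}\le v^2$, (16) and (17):
$$E|(IV)|^2\le\frac{C\,16^B}n\,E\,P(\mathcal N)\le C(r/L)^2t^\gamma\le Ct^{2+2\gamma}\le Ct^{2(w+\gamma)}.$$
This proves (15).

Assumption 1 gives $E|\Gamma^o-\Gamma|\le Cn^{-1/2}$, and Lemma 2 gives $\min(1,|\hat\beta-\beta^*|)\le C|\hat\Gamma-\Gamma|$. The risk bound follows. If $\epsilon^q=o(n^{-1/2})$, then $\hat\Gamma=\Gamma^o+o_p(n^{-1/2})$ by (15). The central limit theorem for $\Gamma^o$ and the delta method give the last assertion. ∎

**Two priors with matching moments.** Moment matching is the method of Lepski et al. (1999) and Cai and Low (2011). The margin condition additionally requires priors that avoid a neighborhood of zero.

**Lemma 4** *For each even $L\ge2$ there are finitely supported laws $\Lambda_0,\Lambda_1$ on $\{1/100\le|u|\le2L\}$ whose moments agree up to order $L$, with the following property. The differences*
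$$\Delta_j=\int|u|^wI(ju>0)\,d(\Lambda_1-\Lambda_0),\qquad j=\pm1,$$
*satisfy $\Delta_1=\Delta_{-1}\ge1/150$ when $w=1$, and $\Delta_{-1}=-\Delta_1=1/4$ when $w=0$.*

*Proof.* The function $F(\theta)=[\sin(L\theta/2)/\{L\sin(\theta/2)\}]^2$ is a trigonometric polynomial of degree $L-1$ with mean $1/L$. For $\iota=0,1$, give mass $F(\theta)/2$ to each point $\theta=\pi(l+\iota/2)/L$, $0\le l<2L$, and put $U=L\sin\theta$. Both grids integrate trigonometric polynomials of degree less than $2L$ exactly. We therefore obtain two probability laws for $U$ whose moments agree up to order $L$.

Both laws are symmetric, and their nonzero values satisfy $1\le|U|\le L$. Their masses at zero are $1/2$ and $0$, respectively. With $x=\pi/(4L)$, direct calculation gives
$$E_1|U|-E_0|U|=\frac1L\sum_{l\ \mathrm{odd},\ 0<l<L}\big[\cot\{(2l-1)x\}+\cot\{(2l+1)x\}-2\cot(2lx)\big].$$
Every summand is nonnegative, because $\cot$ is convex on $(0,\pi/2)$. Since $\cot''=2\cos/\sin^3$, the first summand is at least $2x^2\cos(3\pi/8)/(3x)^3$. The difference is thus at least $8\cos(3\pi/8)/(27\pi)>1/30$.

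Let $\Lambda_\iota$ be the law of $U+1/100$. The shift preserves the matching of moments and leaves a difference of at least $1/75$ between the absolute first moments. Since the means agree, this proves the claim for $w=1$. The probabilities of a positive value are $3/4$ and $1/2$, which proves the claim for $w=0$. ∎

**Proof of Theorem 2.** For the upper bound, take $L=1+\lfloor\log R/(8s)\rfloor$, $r^2=k/N$ and $v^2=k/(RN)$. For large $n$ we have $N\ge n/\log^2n$ and $N\asymp n/L$. Also $v^2\ge1/n$, and (9) holds. Since $(r/L)^2\asymp k/\{n\log(eR)\}$, Theorem 1 gives the bound.

For the lower bound we may treat the three terms separately, with a different learner for each. In all constructions, $Y\in\{-1,1\}$ has conditional mean $f^*(X)$, $A$ is an independent fair sign, and $T=AY/2$. From here on, $L$ and $h$ are parameters of the construction, and $c_1$ is a sufficiently small constant.

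*A reference distribution.* Let $Q_0$ be uniform on the eight points $(2j\pm1,\pm1)$, $j=\pm1$, with $f^*=j/2$ at these points. Denote its moments by $\Gamma^\circ$. They give $\pi_j=2^{-w-1}$, $\mu_j=(2j,0)$, $V_j=(1+\rho)I$ and $\beta_1=(1/4,0)$.

Near $\Gamma^\circ$, let $\vartheta$ be the ratio of the second coordinate of $\beta_1$ to the first. It is smooth by Lemma 2, and it maximizes $\log(\delta_1+\delta_2\vartheta)-\log\Omega\{(1,\vartheta)\}$. Differentiating the first-order condition at $\Gamma^\circ$ gives
$$d\vartheta=\frac{d\delta_2}4-\frac{d(V_1)_{12}+d(V_{-1})_{12}}{2(1+\rho)}.\tag{18}$$
Let $Q_I$ be uniform on the segment $I=(0,1)\times\{1\}$, and put $\bar g=\int g\,dQ_I$. A perturbation $d\Gamma_j=\alpha_j\pi_j\bar g$ gives $d\delta_2=\alpha_1-\alpha_{-1}$ and $d(V_j)_{12}=\alpha_j(1/2-2j)$. Hence
$$d\vartheta=(\alpha_1-\alpha_{-1})\Big(\frac14+\frac1{1+\rho}\Big)-\frac{\alpha_1+\alpha_{-1}}{4(1+\rho)}.\tag{19}$$
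This is nonzero both for $(\alpha_1,\alpha_{-1})=(1,1)$ and for $(\alpha_1,\alpha_{-1})=(-1,1)$.

*The variance term.* We let a few patients carry, in their covariate values, noisy information about $f^*$ on a whole region. Let $L$ be the smallest even integer with $L\ge2+\log R$, and put
$$h=c_1\Big(\frac k{nL}\Big)^{1/(2+\gamma)},\qquad p=c_1h^\gamma,\qquad p'=\frac{c_1L}n .$$
Since $L\le4\log(eR)$, the range of $k$ implies $Lh\le4c_1$ and $p+Rp'\le5c_1$.

Divide $I$ into $R$ equal regions. Divide region $i$ into $J$ equal intervals $I_{il}$, where $J$ will be chosen large. For each $i\le R$ and $z\in\{-1,1\}^J$, choose a distinct *marker* point $x_{i,z}$ within distance $1/J$ of $(3,0)$.

Given an array $u=(u_{il})$ with $1/100\le|u_{il}|\le2L$, generate $X$ under $P_u$ as follows.

- With probability $p$, draw $X$ from $Q_I$. On $I_{il}$, set $f^*=hu_{il}$.
- For each $i\le R$, with probability $p'$, take $X=x_{i,Z}$. Here $Z_1,\dots,Z_J$ are independent signs with means $u_{il}/(2L)$. At all markers, set $f^*=1/2$.
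- With the remaining probability, draw $X$ from $Q_0$.

For small $c_1$, Assumption 1 holds. The moments are within $Cc_1$ of $\Gamma^\circ$, so Assumption 2 holds. The probability $P_u(|f^*|\le t)$ is zero for $t<h/100$ and is at most $p$ for $t<1/2$. Thus Assumption 3 holds if $c_1\le50^{-\gamma}$.

Consider the learner that returns the known value of $f^*$ outside $I$. On $I_{il}$ it returns $2Lh/(Np')$ times the sum of $z_l$ over all training covariates of the form $x_{i,z}$. This learner is unbiased under every $P_u$, and
$$r_N^2\le p\,\frac{4L^2h^2}{Np'}=\frac{4nLh^{2+\gamma}}N\le\frac kN .$$
A marker changes the fit only on its own region, which has probability $p/R$. By (6) and the Cauchy–Schwarz inequality on each region,
$$v_N^2\le Np'\Big(\frac{2Lh}{Np'}\Big)^2\frac pR\le\frac k{RN}.$$
Hence every $P_u$ belongs to $\mathcal P(\mathcal L;0,k,R)$.

Now draw the $u_{il}$ independently from $\Lambda_\iota$, for $\iota=0$ or $1$. For each patient, record which of the above cases occurred. Record also the index $i$ for a marker, and the value of $X$ otherwise. The law of these records does not depend on $u$.

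Let $\mathcal A$ be the event that each region receives fewer than $L$ markers and each interval $I_{il}$ contains at most one patient. This event is determined by the records. If $c_1\le1/(10e)$ and $J\ge100n^2$, then
$$P(\mathcal A^c)\le R\Big(\frac{enp'}L\Big)^L+\frac{n^2}J\le\frac1{50}.$$
Given records in $\mathcal A$, the likelihood of the remaining data is proportional to a product over $(i,l)$ of polynomials in $u_{il}$. Each has degree at most $L$, since at most $L-1$ factors come from markers and at most one comes from an outcome. By Lemma 4, the two mixture distributions of the data agree on $\mathcal A$. Their total variation distance is therefore at most $1/50$.

Let $J\to\infty$ with the other parameters fixed. The markers converge to $(3,0)$. The contribution of $I$ to the moments is a sum of $RJ$ independent terms of size $O(1/J)$. Under prior $\iota$, the moments therefore converge in probability to a constant $\Gamma^{(\iota)}$ within $Cc_1$ of $\Gamma^\circ$, and
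$$\Gamma_j^{(1)}-\Gamma_j^{(0)}=ph^w\Delta_j\,\bar g .$$
By Lemma 4, (19) and continuity of the derivative of $\vartheta$, a small enough $c_1$ ensures
$$\Delta:=|\beta_1(\Gamma^{(1)})-\beta_1(\Gamma^{(0)})|\ge c\,|\vartheta(\Gamma^{(1)})-\vartheta(\Gamma^{(0)})|\ge c\,h^{w+\gamma}.$$

Choose $J$ so large that $|\beta_1^*-\beta_1(\Gamma^{(\iota)})|\le\Delta/4$ with prior probability at least $0.9$, for both values of $\iota$. Given any estimator $\tilde\beta_1$, consider the test that selects the nearer of the two points $\beta_1(\Gamma^{(\iota)})$. Under one of the two mixtures this test errs with probability at least $0.49$. Under that mixture, $|\tilde\beta_1-\beta_1^*|\ge\Delta/4$ with probability at least $0.39$. The maximal risk is thus at least
$$c\,h^{w+\gamma}\asymp\Big\{\frac k{n\log(eR)}\Big\}^{q/2}.$$

*The bias term.* If $a>0$, repeat the construction with one region, no markers, $L=2$, $h=c_1a^{2/(2+\gamma)}$ and $p=c_1h^\gamma$. Let the learner return zero on $I$ and the known contrast elsewhere. Then $r_N=v_N=0$ and $a_N^2\le16ph^2\le a^2$. The same argument gives the lower bound $c\,h^{w+\gamma}\asymp a^q$.

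*The parametric term.* Compare $Q_0$ with the law in which, within group $j=1$, the second coordinate has mean $c_1n^{-1/2}$ and remains independent of the first. Let the learner return the known contrast. The Kullback–Leibler divergence between the two samples is at most $Cc_1^2$. The off-diagonal entries of $V_j$ remain zero, so by (18) the values of $\vartheta$ differ by at least $cn^{-1/2}$. Pinsker's inequality and the same testing argument complete the proof. ∎

**Proof of Proposition 1.** For (i), first consider one tree. Let a leaf have probability $p>0$ and contain $N'$ training patients. On this leaf,
$$\sigma^2(x)\le M^2E\{1/\max(N',1)\}\le2M^2E\{1/(N'+1)\}\le2M^2/(Np).$$
Summing over leaves gives the bound on $r_N^2$.

Deleting a patient changes the fit only on that patient's leaf, and by at most $2M/N'$. Given that a specified patient is in the leaf, $N'-1$ is binomial with parameters $N-1$ and $p$. Hence $E(N'^{-2})\le2E[1/\{N'(N'+1)\}]\le2/(Np)^2$. The sum in (6) is therefore at most
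$$N\sum_{\rm leaves}p\cdot\frac{8M^2}{(Np)^2}\cdot p\int_{\rm leaf}\ell^2dP\le\frac{8M^2}N .$$
By Jensen's inequality, both bounds pass to an average of trees.

For (ii), let $\hat G=N^{-1}\sum_i\phi(X_i)\phi(X_i)^\top$ and $\xi=N^{-1}\sum_i\phi(X_i)\{Y_i-f^\circ(X_i)\}$. Then $E\xi=0$ and $E|\xi|^2\le4M^2k/N$. Also $k=E|\phi(X)|^2\le n^{1-\eta}$. The matrix Chernoff inequality (Tropp, 2012) gives, for $0<t\le1$,
$$P(\|\hat G-I\|_{\rm op}>t)\le2k\exp\{-Nt^2/(3n^{1-\eta})\}.$$
Take $t=n^{-\eta/4}$, which is at most $1/2$ for large $n$. The probability above is then smaller than any fixed negative power of $n$.

On the complementary event, the coefficient vector has squared norm at most $2M^2$, so the truncation is inactive and $\hat f=f^\circ+\phi^\top\hat G^{-1}\xi$. Put $\tilde f=f^\circ+\phi^\top\xi$. On that event, $\|\hat f-\tilde f\|_2\le2t|\xi|$. In all cases, $\|\hat f-\tilde f\|_2\le5M\sqrt n$. Hence
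$$E\|\hat f-\tilde f\|_2^2\le Cn^{-\eta/2}k/N.\tag{20}$$
This gives the bounds on $a_N$ and $r_N$.

For $\ell\ge0$ with $\|\ell\|_2\le1$, the function $\Phi(\xi)=\int\ell\,|\tilde f-c|\,dP$ is convex. It has a subgradient $u$ at $\xi$ with $|u|\le1$. If observation $i$ is replaced by an independent copy with covariate $X_i'$, then
$$(\Phi-\Phi_i')_+\le\frac{2M}N\big\{|u^\top\phi(X_i)|+|u^\top\phi(X_i')|\big\}.$$
Since $u$ is independent of $X_i'$, the Efron–Stein inequality gives $\operatorname{Var}\Phi\le8M^2(E\|\hat G\|_{\rm op}+1)/N\le C/N$. Split a general $\ell$ into its positive and negative parts and use (20). This gives
$$v_N\le CN^{-1/2}+Cn^{-\eta/4}\sqrt{k/N}\le Ck^{-\eta/4}\sqrt{k/N}.\qquad∎$$
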